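# FDR Control with the Ordered ℓ1-Norm beyond Orthogonal Designs: Dantzig Selectors Fail Where SLOPE Succeeds

Claude

*Autonomous unpublished manuscript*

## Abstract

Under an orthogonal design, the ordered Dantzig selector (ODS) coincides with SLOPE, and both control the false discovery rate (FDR) at the nominal level $q$. We determine the order of their worst-case FDR when features are correlated. For SLOPE we prove a finite-sample bound that holds for every fixed design and every signal. If the null features are orthogonal to the relevant ones, with arbitrary correlation inside both groups, it gives $\mathrm{FDR}\le eq\log(e/q)$ for all $n$ and $p$. This is sharp as $q\to0$ up to a factor $e^2$, and it is stable under small correlations between the groups. On the same class, the worst-case FDR of the ODS has order $\min\{1,pq\}$, which tends to one at every fixed level. The failure persists when the objective of the ODS is replaced by any sparsifying norm, and reweighting removes it only at thresholds of Bonferroni size.

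## 1 INTRODUCTION

The Dantzig selector (Candès and Tao, 2007) and its generalization (Chatterjee et al., 2014) minimize a norm subject to a bound on the correlations between the features and the residual. Consider the linear model
$$y=Xw^*+\xi,\qquad X\in\mathbb R^{n\times p},\quad \xi\sim\mathcal N(0,I_n),$$
where the known noise level is scaled to one and the columns satisfy $\|X_j\|\le1$. Weights $\lambda_1\ge\dots\ge\lambda_p>0$ define the ordered $\ell_1$-norm $J_\lambda(w)=\sum_i\lambda_i|w|_{(i)}$, where $|w|_{(1)}\ge\dots\ge|w|_{(p)}$. Its dual norm is $J^D_\lambda$. The generalized Dantzig selector with objective $F$ and the ordered constraint is
$$\text{(GDS)}\qquad\min_w F(w)\quad\text{s.t.}\quad J_\lambda^D\big(X^T(y-Xw)\big)\le1.\tag{1}$$
The choice $F=J_\lambda$ is the ODS of Lee, Brzyski and Bogdan (2016). Its penalized counterpart (Bogdan et al., 2015) is
$$\text{(SLOPE)}\qquad\min_w\ \tfrac12\|y-Xw\|^2+J_\lambda(w).\tag{2}$$

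Both were designed for the Benjamini–Hochberg (BH) weights $\lambda_i=\Phi^{-1}(1-iq/2p)$, $0<q<1$. Lee et al. proved that the two estimates agree when $X^TX=I$, so the ODS inherits the FDR guarantee of SLOPE. In their simulations with Gaussian designs the ODS looked a little more conservative. They suggested it for genomic data and left a precise comparison open.

Genomic features are strongly correlated, and usually $p>n$. Two questions therefore arise. Does the ordered $\ell_1$-norm give a finite-sample FDR guarantee for such designs? If so, does it matter whether one solves (1) or (2)?

In this paper we answer both. Call a model *separated* if its columns have unit norm and every null column ($w_j^*=0$) is orthogonal to every non-null column. Nothing is assumed about correlations within either group, rank, sparsity or signal strength. With BH weights, the suprema over separated models satisfy
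$$\Big(\frac1e-o(1)\Big)\,q\log\frac1q\ \le\ \sup\mathrm{FDR}(\text{SLOPE})\ \le\ e\,q\log\frac eq,$$
where $o(1)$ refers to $q\to0$, and, for each $p\ge8$,
$$\frac{pq}{pq+32}\ \le\ \sup\mathrm{FDR}(\text{ODS})\ \le\ pq .$$
The upper bound for SLOPE is a special case of a theorem valid for every design.

We write $R$ for the number of selected features and $V$ for the number of false ones. Then $\mathrm{FDP}=V/\max\{R,1\}$ and $\mathrm{FDR}=\mathbb E\,\mathrm{FDP}$. When solutions are not unique, our results hold for every measurable choice. Put $\pi(t)=2(1-\Phi(t))$ and $\ell(z)=-\log\pi(|z|)$. The function $\ell$ is even and convex, and it maps a standard normal variable to a standard exponential one. The usual bounds on Mills' ratio give
$$t\le\ell'(t)\le t+1\qquad(t>0).\tag{3}$$

## 2 THE ORDERED CONSTRAINT

### 2.1 Tight Sets

With $\Lambda_k=\lambda_1+\dots+\lambda_k$, the dual unit ball is
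$$C_\lambda=\Big\{U\in\mathbb R^p:\ \sum_{j\in T}|U_j|\le\Lambda_{|T|}\ \text{ for all }T\Big\}.$$
Recall that $U\in\partial J_\lambda(w)$ if and only if $U\in C_\lambda$ and $\langle U,w\rangle=J_\lambda(w)$. A nonempty set $T$ is *tight* for $U\in C_\lambda$ if its inequality is an equality. The following facts are standard; compare Kos and Bogdan (2020, Theorem 3.2).

**Lemma 1.**

(a) If $T$ is tight, then $|U_j|\ge\lambda_{|T|}$ for $j\in T$ and $|U_j|\le\lambda_{|T|+1}$ for $j\notin T$.

(b) If $U\in\partial J_\lambda(w)$, then $U_jw_j\ge0$ for all $j$, and every nonempty level set $T_t=\{j:|w_j|>t\}$, $t\ge0$, is tight.

*Proof.* For (a), use the inequalities for $T\setminus\{j\}$ and $T\cup\{j\}$. For (b), equality must hold throughout
$$\langle U,w\rangle\le\int_0^\infty\sum_{j\in T_t}|U_j|\,dt\le\int_0^\infty\Lambda_{|T_t|}\,dt=J_\lambda(w).\qquad\square$$

### 2.2 Reformulation

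Let $K=\{r\in\mathbb R^n:X^Tr\in C_\lambda\}$ be the set of residuals allowed in (1). A vector $\hat w$ solves (2) exactly when its residual $r=y-X\hat w$ satisfies $X^Tr\in\partial J_\lambda(\hat w)$. In that case, for every $r'\in K$,
$$\langle y-r,r'-r\rangle=\langle\hat w,X^Tr'\rangle-J_\lambda(\hat w)\le0.$$
So the SLOPE residual is the Euclidean projection of $y$ onto $K$. It is unique and 1-Lipschitz in $y$.

Equivalently, SLOPE has the same fitted values as (1) with $F(w)=\|Xw\|^2$, as is well known for the Lasso (Osborne et al., 2000). The two methods thus share a constraint and differ in their objective.

### 2.3 Related Works

The published FDR guarantees for SLOPE with non-orthogonal designs that we know of are asymptotic and assume uncorrelated null features. Kos and Bogdan (2020) show that the FDR tends to zero for i.i.d. Gaussian designs with inflated weights and strong, very sparse signals. Hejný et al. (2023) obtain the limiting level $q$ for fixed $p$ when the covariance is block diagonal with an identity null block.

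Breheny (2019) proposed counting selections among features unrelated to the signal block. He analyzed the Lasso with uncorrelated noise features and conjectured that correlation among them is conservative. Some restriction of this kind is unavoidable: by Lemma 1, SLOPE with BH weights selects every duplicate of a selected column.

For marginal Gaussian tests with arbitrary correlation, Wei (2026) bounded the size of the two-sided Simes test by $eq$. Lei (2026) showed that the FDR of the BH procedure can reach order $q\sqrt{\log(1/q)}$. The passage from a Simes bound to an FDR bound of order $q\log(1/q)$ is the FDR-linking idea of Su (2018). These results do not cover SLOPE, whose statistics are nonlinear functions of all the data. We transfer Wei's inequality to such statistics by a convex-order argument.

The Dantzig selector and the Lasso obey similar risk bounds (Bickel et al., 2009), although simulations have tended to favor the Lasso (Efron et al., 2007; Meinshausen et al., 2007). For the FDR of their ordered versions, the gap turns out to be unbounded.

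## 3 SLOPE UNDER ARBITRARY DESIGNS

### 3.1 A Maximal Inequality for Residuals

For $z\in\mathbb R^m$ define
$$\Psi(z)=\max_{1\le k\le m}\Big\{\frac1k\sum_{i=1}^k\ell(|z|_{(i)})-\log\frac mk\Big\}.$$
This dominates the negative logarithm of the Simes $p$-value. Unlike that quantity, $\Psi$ is convex, being a maximum over subsets of convex functions.

**Lemma 2.** If $Z\in\mathbb R^m$ is a centered Gaussian vector with variances at most one, then $\mathbb P(\Psi(Z)>1+x)\le e^{-x}$ for all $x\ge0$.

This is essentially the maximal inequality of Wei (2026, Theorem 3.1). The Appendix gives a proof of the form we need.

**Proposition 1.** Let $f:\mathbb R^n\to\mathbb R^n$ be 1-Lipschitz, let $\|a_j\|\le1$, and put $W_j=\langle a_j,f(\xi)-\mathbb Ef(\xi)\rangle$ for $j=1,\dots,m$. For $0<\alpha\le1$ and $x\in\mathbb R$,
$$\mathbb E\min\{1,\alpha e^{\Psi(W)}\}\le e\alpha\log\frac e\alpha,\qquad\mathbb P(\Psi(W)\ge x)\le e^{2-x}.$$

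*Proof.* We start with a classical stochastic-calculus argument, in the style of Maurey's proof of Gaussian concentration (see Pisier, 1986). Write $\xi=B_1$ for a standard Brownian motion $B$. The Clark–Ocone formula gives
$$M:=f(B_1)-\mathbb Ef(B_1)=\int_0^1H_t\,dB_t,\qquad H_t=\mathbb E[\nabla f(B_1)\mid\mathcal F_t],$$
and $\|H_t\|_{\rm op}\le1$. For an independent Brownian motion $B'$, let $M'=\int_0^1(I-H_tH_t^T)^{1/2}dB'_t$. By Lévy's characterization, $M+M'\sim\mathcal N(0,I_n)$. Also $\mathbb E[M'\mid B]=0$. Hence $W=\mathbb E[Z\mid B]$ for the Gaussian vector $Z_j=\langle a_j,M+M'\rangle$.

Let $\varphi\ge0$ be convex and nondecreasing. Then $\varphi\circ\Psi$ is convex, so Jensen's inequality and Lemma 2 yield
$$\mathbb E\varphi(\Psi(W))\le\mathbb E\varphi(\Psi(Z))\le\int_0^\infty\varphi(1+t)e^{-t}\,dt.\tag{4}$$

The first claim is trivial for $\alpha>1/e$. Otherwise let $x_0=\log(1/\alpha)\ge1$. Take $\varphi(t)=\alpha e^t$ for $t\le x_0$ and $\varphi(t)=1+t-x_0$ for $t>x_0$. This majorizes $\min\{1,\alpha e^t\}$, and the integral in (4) equals $e\alpha(x_0-1)+2e\alpha=e\alpha\log(e/\alpha)$.

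The second claim is trivial for $x<2$. For $x\ge2$, take $\varphi(t)=(t-x+1)_+$. $\square$

### 3.2 False Discovery Rate Control

For the SLOPE estimate, let
$$U=X^T(y-X\hat w),\qquad b=\mathbb EU=X^T\big(Xw^*-\mathbb E[X\hat w]\big).$$
The deterministic number $b_j$ is the inner product of feature $j$ with the part of the true mean that SLOPE leaves unfitted on average. Our first theorem says that, in every design, few discoveries lack support from $b$.

**Theorem 1.** Let $X$ and $w^*$ be arbitrary, let $\beta\ge0$, and suppose $\lambda_i\ge\beta+\Phi^{-1}(1-iq/2p)$ for all $i$. Fix a set $N$ of $m\ge1$ features, put $\alpha=qm/p$, and count as false the discoveries
$$V=\#\{j\in N:\ \hat w_j\ne0,\ \operatorname{sign}(\hat w_j)\,b_j\le\beta\}.$$
Then SLOPE satisfies
$$\mathrm{FDR}\le e\alpha\log\frac e\alpha,\qquad\mathbb P(\mathrm{FDP}\ge t)\le\frac{e^2\alpha}{t}\quad(t>0).$$

*Proof.* Put $W=(U-b)_N$. The residual is a 1-Lipschitz function of $\xi$, so Proposition 1 applies to $W$.

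By Lemma 1, every selected feature has $\operatorname{sign}(\hat w_j)U_j\ge\lambda_R$. Each feature counted in $V$ therefore has $|W_j|\ge\lambda_R-\beta$, and hence $\ell(W_j)\ge\log(p/(Rq))$. If $V\ge1$, taking $k=V$ in the definition of $\Psi$ gives
$$\Psi(W)\ge\log\frac p{Rq}-\log\frac mV=\log\frac{V}{\alpha R}.$$
Thus $\mathrm{FDP}\le\min\{1,\alpha e^{\Psi(W)}\}$, and both bounds follow. $\square$

One consequence does not mention $b$. Run SLOPE with BH weights on two independent responses from the same model, obtaining $R$ and $R'$ discoveries. Let $D$ count the features selected with opposite signs in the two runs. Each of them is counted as false in at least one run, so for every design
$$\mathbb E\big[D/\max\{R,R',1\}\big]\le2eq\log(e/q).$$

The main consequence concerns the ordinary FDR.

**Corollary 1.** Let $S\supseteq\operatorname{supp}(w^*)$ and $N=S^c$, and suppose $X_S^TX_N=0$. With BH weights, the bounds of Theorem 1 hold when $V$ counts all selected features in $N$. In particular, $\mathrm{FDR}\le eq\log(e/q)$ in every separated model.

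*Proof.* Let $O$ be the orthogonal reflection that negates the span of $X_N$ and fixes its orthogonal complement. It fixes $Xw^*$, so $Oy$ has the law of $y$. It preserves $K$, because $C_\lambda$ is invariant under sign changes, and so it commutes with the projection onto $K$. Hence $U_N$ and $-U_N$ have the same law, and $b_N=0$. Apply Theorem 1 with $\beta=0$. $\square$

### 3.3 Stability and Sharpness

Exact orthogonality between the groups can be relaxed, still with no condition on the correlations among null features. Let $S\supseteq\operatorname{supp}(w^*)$ have size $1\le s<p$, let $N=S^c$, and let $P$ project onto the span of $X_S$. Define the irrepresentability constant
$$\theta=\max_{j\in N}\ \min\{\|c\|_1:X_Sc=PX_j\}.$$

**Theorem 2.** Use BH weights, let $q,\varepsilon\in(0,0.1]$, and put $\alpha=q|N|/p$. Count all selected features in $N$ as false. If
$$\theta\le\frac{\varepsilon^3}{2\lambda_1^4\,(s+\log(6/\varepsilon))},$$
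then SLOPE satisfies $\mathrm{FDR}\le e^{1+4\varepsilon}\alpha\log(e/\alpha)+\varepsilon$.

For example, let the null columns be normalized Gaussian features with any covariance, independent of $X_S$ and $\xi$. Suppose the least singular value of $X_S$ is bounded away from zero. A union bound gives $\max_{j\in N}\|PX_j\|^2=O_P((s+\log p)/n)$, so $\theta=O_P(\sqrt{s(s+\log p)/n})$. For fixed $q\le0.1$ it follows that $\limsup\mathrm{FDR}\le eq\log(e/q)$ whenever $s^3(s+\log p)\log^4p=o(n)$.

The logarithm in these bounds cannot be removed.

**Theorem 3.** As $q\to0$, there are separated models with orthonormal null columns in which SLOPE with BH weights has
$$\mathrm{FDR}\ge(e^{-1}-o(1))\,q\log(1/q).$$

Theorems 2 and 3 are proved in the Appendix.

## 4 DANTZIG SELECTORS WITH THE ORDERED CONSTRAINT

Call a norm $F$ on $\mathbb R^p$ *sparsifying* if, for some $\eta>0$,
$$F(w)\ge F(w-w_j\mathbf e_j)+\eta|w_j|\qquad\text{for all }w\text{ and }j.\tag{5}$$
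Examples are the $\ell_1$-norm, every ordered $\ell_1$-norm with positive weights, and the sum of either with a group Lasso norm. By convexity, (5) implies
$$g\in\partial F(w),\ w_j\ne0\quad\Longrightarrow\quad\operatorname{sign}(w_j)\,g_j\ge\eta.\tag{6}$$

**Theorem 4.** Fix any sparsifying norm $F$, any weights $\lambda_1\ge\dots\ge\lambda_p>0$, and $1\le m\le p-4$. Put $\tau=m\,\pi(\lambda_{p-m-2})$. Over separated models with $m$ null features, the selector (1) satisfies
$$\frac{\tau}{\tau+4}\ \le\ \sup\mathrm{FDR}\ \le\ m\,\pi(\lambda_p).$$
The lower bound remains valid if $X$ must have full column rank and orthonormal null columns. The upper bound holds for every $m$.

The proof is in the Appendix. For BH weights and $p\ge8$, the choice $m=\lfloor p/2\rfloor-1$ gives $\tau\ge pq/8$, which proves the bounds stated in the introduction. For general weights, the same choice shows that a worst-case FDR of at most $q\le1/2$ forces $\pi(\lambda_{\lceil p/2\rceil-1})=O(q/p)$. Even the median weight must then be of Bonferroni size, and the adaptivity that motivates the ordered norm is lost.

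The saddle-point conditions of Lee et al. (2016) explain the failure. A solution $w$ of (1) has a dual vector $v$ with
$$X^T(y-Xw)\in\partial J_\lambda(v),\qquad X^TXv\in\partial F(w).\tag{7}$$
The threshold faced by a null feature is therefore set by the support of $v$, while the FDP is normalized by the support of $w$. For SLOPE, a single vector plays both roles. Our construction places many features in a tight set of the constraint while keeping them out of the support of $w$. They lower the threshold and add nothing to the denominator.

## 5 CONCLUSION

The equivalence of the ODS and SLOPE under orthogonal designs hides a large difference between them. On separated models, SLOPE has worst-case FDR of order $q\log(1/q)$ in all dimensions. Every Dantzig selector with a sparsifying objective and the BH constraint has worst-case FDR of order $\min\{1,pq\}$.

Our results assume Gaussian noise of known variance. The bad models for the ODS are nearly collinear, so they do not contradict its good behavior in simulations with independent features. The asymptotic constant for SLOPE lies between $1/e$ and $e$, and its exact value remains open.

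## Appendix

### Proof of Lemma 2

Since $\Psi$ is nondecreasing in each $|z_j|$, we may assume unit variances. Let $t_k=x+\log(m/k)\ge0$ and
$$\mathcal A_k=\Big\{z:\ \sum_j(\ell(z_j)-t_i)_+\le i\ \text{ for }i=k,\dots,m\Big\},\qquad\mathcal A_{m+1}=\mathbb R^m.$$
These sets are symmetric, convex and increasing in $k$. If $\Psi(z)>1+x$, then for some $k$ the $k$ largest values $\ell(z_j)$ sum to more than $k(1+t_k)$. Hence $z\notin\mathcal A_1$.

Define probability measures
$$Q_{j,k}(\mathcal A)=e^{t_k}\,\mathbb E\big[(\ell(Z_j)-t_k)_+\mathbf 1\{Z\in\mathcal A\}\big].$$
On $\mathcal A_{k+1}\setminus\mathcal A_k$ we have $1\le k^{-1}\sum_j(\ell(z_j)-t_k)_+$. Since $e^{-t_k}/k=e^{-x}/m$,
$$\mathbb P(Z\notin\mathcal A_1)\le\frac{e^{-x}}m\sum_{j=1}^m\sum_{k=1}^m\big[Q_{j,k}(\mathcal A_{k+1})-Q_{j,k}(\mathcal A_k)\big].\tag{8}$$

Given $Z_j=z$, the vector $Z$ is a fixed centered Gaussian vector shifted by $z$ times a fixed vector. For symmetric convex $\mathcal A$, Anderson's (1955) theorem shows that $\mathbb P(Z\in\mathcal A\mid Z_j=z)$ is even and nonincreasing in $|z|$. Under $Q_{j,k}$, the variable $\ell(Z_j)$ is distributed as $t_k$ plus a Gamma$(2,1)$ variable. As $t_k>t_{k+1}$, we get $Q_{j,k}(\mathcal A_{k+1})\le Q_{j,k+1}(\mathcal A_{k+1})$ for $k<m$. Each inner sum in (8) is therefore bounded by a telescoping sum, which is at most one. $\square$

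### Proof of Theorem 2

Let $m=|N|$, $E=[0,\ PX_N]$ and $X'=X-E$. Write $(w,r)$ and $(w',r')$ for SLOPE solutions and residuals with the designs $X$ and $X'$, and the same response $y$. Both residuals have inner product at most $\lambda_1$ in absolute value with each column of $X_S$. Since $\lambda_p>1$,
$$\|E^Tr\|_\infty,\ \|E^Tr'\|_\infty\le\delta:=\theta\lambda_1\le\varepsilon/\lambda_1.$$
Monotonicity of $\partial J_\lambda$ gives
$$0\le\langle X^Tr-X'^Tr',w-w'\rangle=-\|r-r'\|^2+\langle r',Ew\rangle-\langle r,Ew'\rangle.$$
Consequently,
$$\|r-r'\|^2\le\delta\,(\|w_N\|_1+\|w_N'\|_1).\tag{9}$$

*Bounding the null coefficients.* Let $\nu_i=\lambda_{s+i}-2\varepsilon/\lambda_1>0$ for $i\le m$. Put $\mathcal L=\{x:X_N'^Tx\in C_\nu\}$ and $\Delta=\operatorname{dist}(\xi,\mathcal L)$.

With $U=X^Tr$, we have $\langle U,w\rangle=J_\lambda(w)$ and $\langle U_S,w_S\rangle\le\sum_{i\le s}\lambda_i|w_S|_{(i)}$. The rearrangement inequality then gives
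$$\langle U_N,w_N\rangle\ge\sum_{i\le m}\lambda_{s+i}|w_N|_{(i)}=J_\nu(w_N)+\frac{2\varepsilon}{\lambda_1}\|w_N\|_1.$$
Put $\mu=X'_Nw_N$. Since $(I-P)r=(I-P)\xi-\mu$, we also have
$$\langle U_N,w_N\rangle\le\delta\|w_N\|_1+\langle\xi,\mu\rangle-\|\mu\|^2\le\delta\|w_N\|_1+J_\nu(w_N)+\Delta\|\mu\|-\|\mu\|^2.$$
Combining the two displays,
$$\|w_N\|_1\le\lambda_1\Delta^2/(4\varepsilon).\tag{10}$$
The same argument gives this bound for $w'_N$.

*Bounding $\Delta$.* By (3), $\pi(\nu_i)\le e^{4\varepsilon}(s+i)q/p\le1.5(s+i)q/p$. We claim that $z\in C_\nu$ whenever
$$\|z\|_\infty\le\nu_{\min\{s,m\}}\quad\text{and}\quad\Psi(z)\le-\log(3\alpha).\tag{11}$$
The first condition gives the constraints for sets of size $k\le s$. For $k>s$, let $\bar z_k$ be the mean of the $k$ largest $|z_j|$. Jensen's inequality gives $\ell(\bar z_k)\le-\log(3kq/p)\le\ell(\nu_k)$. Thus $\bar z_k\le\nu_k$, and the claim follows.

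For $z=X_N'^T\xi$, the second condition in (11) defines a symmetric convex event. By Lemma 2 its probability is at least $1-3e\alpha\ge1/6$. The first condition is an intersection of $m$ symmetric slabs, each of probability at least $1-3sq/p\ge e^{-s/p}$. A symmetric slab is nonnegatively correlated with any symmetric convex set under a centered Gaussian law (Khatri, 1967; Šidák, 1967). Hence $\mathbb P(\xi\in\mathcal L)\ge e^{-s}/6$.

The inequality $\mathbb Ee^{\Delta^2/4}\le1/\mathbb P(\xi\in\mathcal L)$ of Maurey (1991) now shows that $\Delta^2\le4(s+\log(6/\varepsilon))$ with probability at least $1-\varepsilon$.

*Bounding the FDR.* On this event, (9), (10) and the assumption on $\theta$ give $\|r-r'\|\le\varepsilon/\lambda_1$. Let $W=X_N'^Tr'$. Every selected $j\in N$ satisfies
$$|W_j|\ge|U_j|-\delta-\|r-r'\|\ge\lambda_R-2\varepsilon/\lambda_1,$$
so $\pi(|W_j|)\le e^{4\varepsilon}Rq/p$. As in Theorem 1, $\mathrm{FDP}\le\min\{1,e^{4\varepsilon}\alpha e^{\Psi(W)}\}$. The reflection argument of Corollary 1, applied to $X'$, gives $\mathbb EW=0$. Proposition 1 completes the proof. $\square$

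### Proof of Theorem 3

*The model.* Put $\kappa=\log(1/q)$, $m=\lfloor1/(q\kappa)\rfloor$, $s=\lfloor1/(q\kappa^2)\rfloor$ and $p=s+m$. Then $\lambda_p^2\sim2\kappa$ and $\lambda_1^2\sim4\kappa$, so $\lambda_1\le2\lambda_p$ for small $q$.

Work in $\mathbb R^{3+m}$. Let $\mathbf f$ be a unit vector in the span of $\mathbf e_1,\mathbf e_2$ orthogonal to $\lambda_1\mathbf e_1+\lambda_2\mathbf e_2$. Set
$$X_1=\mathbf e_1,\quad X_2=\mathbf e_2,\quad X_l=\frac{\lambda_l}{\lambda_1}\mathbf e_3+\sqrt{1-\frac{\lambda_l^2}{\lambda_1^2}}\;\mathbf f\quad(3\le l\le s).$$
The null columns are $\mathbf e_4,\dots,\mathbf e_{3+m}$, and $Z=X_N^T\xi$. Take $w_1^*=2A$ and $w_2^*=A$ with $A$ large. Choose $w_3^*=\dots=w_s^*>0$ so that $\mathbb Ey_3=2\lambda_1$.

For a null index $j$ and an integer $i\in[\lambda_1^3,s]$, let $\mathcal E_{j,i}$ be the event
$$|\xi_1|,|\xi_2|,|\xi_3|<\lambda_1,\qquad\lambda_{i+1}<|Z_j|\le\lambda_i,\qquad|Z_l|\le\lambda_p\ \ (l\in N\setminus\{j\}).$$
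These events are disjoint, and each has probability $(1-o(1))q/p$. We show that on $\mathcal E_{j,i}$ every solution has $V=1$ and $R\le(e+o(1))(i+1)$, uniformly in $j$ and $i$.

*The residual.* Solve the reduced problem obtained by deleting the first two rows, columns and weights. Its solutions are bounded on $\mathcal E_{j,i}$, independently of $A$. Extend a solution by choosing $w_1,w_2$ so that the first two residual coordinates are $\lambda_1,\lambda_2$. For large $A$ we have $w_1>w_2>\max_{l>2}|w_l|$, and the extension satisfies the optimality condition of the full problem. The residual is unique, so every solution $\hat w$ has
$$U=(\lambda_1,\lambda_2,a\lambda_3,\dots,a\lambda_s,\ Z-\hat w_N),\qquad a=r_3/\lambda_1.$$
Since $\{1,2\}$ is tight, $|a|\le1$. Therefore
$$\sum_{l=3}^s\frac{\lambda_l}{\lambda_1}\hat w_l=y_3-a\lambda_1>0.$$
By Lemma 1, this forces $a>0$ and $\hat w_3,\dots,\hat w_s\ge0$. Since $y_3<3\lambda_1$, it also gives $\sum_{l=3}^s\hat w_l\le6\lambda_1$.

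*The support.* Each null index $l$ has $|Z_l|=|U_l|+|\hat w_l|$, and this exceeds $\lambda_p$ if $l$ is selected. So only $j$ can be a false discovery. Tight sets consist of the largest entries of $|U|$, so the non-null part of the support is $\{1,\dots,t\}$ for some $t\ge3$.

If $\hat w_j=0$, tightness of the support forces $a=1$. Then $\{1,\dots,s\}$ is tight and $|Z_j|=|U_j|\le\lambda_{s+1}$, a contradiction. The support is thus $\{1,\dots,R-1\}\cup\{j\}$ with $R\ge4$.

*The size of the support.* Tightness and Lemma 1(a) give
$$|U_j|=\lambda_R+(1-a)\sum_{l=3}^{R-1}\lambda_l,\qquad a\lambda_{R-1}\ge\lambda_R.$$
By (3), $\lambda_l-\lambda_R\le\log(R/l)/\lambda_R$ for $l<R$. Also $\sum_{l<R}\log(R/l)\le R-1$. Hence
$$1-a\le\frac1{(R-1)\lambda_R^2},\qquad\sum_{l=3}^{R-1}\lambda_l\le(R-1)\Big(\lambda_R+\frac1{\lambda_R}\Big),$$
and so $|U_j|\le\lambda_R+(1+o(1))/\lambda_R$.

The level set $\{l:|\hat w_l|\ge|\hat w_j|\}$ is tight and contains $j$. As $|U_j|<\lambda_i$, it has more than $i$ elements, at least $i-2$ of which lie in $\{3,\dots,s\}$. It follows that $|\hat w_j|\le6\lambda_1/(i-2)=O(\lambda_1^{-2})$. Altogether,
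$$\lambda_{i+1}<|Z_j|\le\lambda_R+(1+o(1))/\lambda_R.$$
By (3), $\log(R/(i+1))=\ell(\lambda_{i+1})-\ell(\lambda_R)\le1+o(1)$, as claimed. Summing over the events,
$$\mathrm{FDR}\ge(1-o(1))\frac{mq}p\sum_{\lambda_1^3\le i\le s}\frac1{e(i+1)}=(e^{-1}-o(1))\,q\kappa.\qquad\square$$

### Proof of Theorem 4

**Upper bound.** With probability at least $1-m\pi(\lambda_p)$, we have $\|X_N^T\xi\|_\infty\le\lambda_p$. On this event, take a feasible $w$ and set $w_N=0$. The residual correlations outside $N$ do not change, and those in $N$ become $X_N^T\xi$. The new vector is feasible because $\Lambda_k-\Lambda_{k-1}\ge\lambda_p$ for all $k$. By (5), its objective is strictly smaller unless $w_N$ was already zero.

**Lower bound.** Put $M=p-m-3\ge1$. Fix $\varepsilon>0$ and $B<\infty$, and work on the event $\|\xi\|\le B$. We will choose a small $h>0$ and then a large $A$.

*Step 1: the model.* The restriction of $F$ to the first three coordinates is convex, so it is differentiable at some $w^\circ\in(0,\infty)^3$. Its gradient $g^\circ$ is positive by (6). Write $g^\circ=c\gamma$ with $c>0$ and $\gamma\in(0,1)^3$. Define unit vectors in $\mathbb R^3$ by
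$$x_i=\Big(a_i,\ \varsigma_i\sqrt{1-a_i^2-h^2\gamma_i^2},\ h\gamma_i\Big),\qquad d=(1,0,0),$$
where $a=(\gamma_1,\gamma_2,\gamma_3+h)$ and $\varsigma=(1,-1,1)$.

The vectors $x_1,x_2$ span the plane on which the third coordinate is $h$ times the first, and $x_3$ lies outside that plane. So $H=[x_1\ x_2\ x_3]$ is invertible. The vector $k=(0,0,c/h)$ satisfies
$$H^Tk=g^\circ,\qquad\langle k,d\rangle=0.\tag{12}$$

Let $X$ be block diagonal with blocks $[H\ d\ \cdots\ d]$, containing $M$ copies of $d$, and $I_m$. Let $w^*=(Aw^\circ,\mathbf 1_M,0)$. This model is separated. Write the noise as $(\zeta,Z)$ and residuals as $(r,u)$, both in $\mathbb R^3\times\mathbb R^m$. The set $K$ is compact because $X$ has full row rank.

*Step 2: no copy of $d$ is selected.* For $(r,u)\in K$, put
$$w(r,u)=\big(Aw^\circ+H^{-1}(Md+\zeta-r),\ 0,\ Z-u\big).$$
Every coefficient vector with residual $(r,u)$ has the form
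$$w=w(r,u)+(-tH^{-1}d,\ \omega,\ 0),\qquad\omega\in\mathbb R^M,\quad t=\textstyle\sum_l\omega_l.$$
Let $g\in\partial F(w(r,u))$, and let $\bar g$ denote its first three coordinates. By (5) and convexity,
$$F(w)\ge F(w(r,u))+\big(\eta-|\langle\bar g,H^{-1}d\rangle|\big)\|\omega\|_1.$$

As $A\to\infty$, $w(r,u)/A\to(w^\circ,0,0)$ uniformly over $K$ and $\|\xi\|\le B$. The subdifferential of a norm is bounded, has closed graph, and is invariant under positive scaling. Hence $\bar g\to g^\circ$ uniformly. By (12), $\langle g^\circ,H^{-1}d\rangle=0$, so for large $A$,
$$|\langle\bar g,H^{-1}d\rangle|<\eta.\tag{13}$$
Every solution therefore has $\omega=0$, and $R\le V+3$.

*Step 3: solutions nearly maximize $\langle k,r\rangle$.* Since $\|u\|_\infty\le\lambda_1$, we have $F(0,0,Z-u)\le C$ for a constant $C$ independent of $h$ and $A$. Differentiability at $w^\circ$ and (12) show that, for large $A$,
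$$\big|F(w(r,u))-AF(w^\circ,0,0)-\langle k,Md+\zeta-r\rangle\big|\le C+\tfrac12.$$
So the residual of any solution maximizes $\langle k,r\rangle$ over $K$ to within $2C+1$.

Rescale by $\rho=(r_1,r_2,hr_3)$, so that $\langle k,r\rangle=c\rho_3/h^2$. Let $G_h\rho$ be the vector of residual correlations of the first $M+3$ columns. Every solution then maximizes $\rho_3$ to within $h^2(2C+1)/c$ over
$$\mathcal P_h=\{(\rho,u):(G_h\rho,u)\in C_\lambda\}.$$

*Step 4: near-maximizers have small null residuals.* As $h\to0$, $G_h$ converges to the injective map
$$G_0\rho=\Big(\big(\gamma_i(\rho_1+\rho_3)+\varsigma_i\sqrt{1-\gamma_i^2}\,\rho_2\big)_{i\le3},\ \rho_1\mathbf 1_M\Big).$$
Let $(\rho,u)$ maximize $\rho_3$ over $\mathcal P_0$. Then $(\rho,0)$ is also feasible and is also a maximizer.

Moving $\rho$ in the direction $(-1,0,1)$ increases $\rho_3$ and changes only the correlations of the copies of $d$. Hence some tight set $T$ for $(G_0\rho,0)$ contains a copy of $d$. By Lemma 1(a), $T$ contains no null index, and $|\rho_1|\ge\lambda_{|T|}$. Adding the remaining copies of $d$ therefore preserves tightness, so we may assume $|T|\ge M$. The set $T$ is tight for $(G_0\rho,u)$ as well, and Lemma 1(a) gives
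$$\|u\|_\infty\le\lambda_{M+1}.$$

The sets $\mathcal P_h$ are unit balls of norms converging to the norm with unit ball $\mathcal P_0$. So the near-maximizers of Step 3 stay bounded as $h\to0$, and all their limit points are maximizers over $\mathcal P_0$. Choose $h$ so small that all these near-maximizers have $\|u\|_\infty<\lambda_{M+1}+\varepsilon$. Then choose $A$ as required in Steps 2 and 3.

*Step 5: counting discoveries.* Since $\hat w_N=Z-u$, every null with $|Z_j|\ge\lambda_{M+1}+\varepsilon$ is selected. The number $Y$ of such nulls is binomial with parameters $m$ and $\pi(\lambda_{M+1}+\varepsilon)$. On $\|\xi\|\le B$ we have $\mathrm{FDP}\ge Y/(Y+3)$. If $Y'$ is binomial with one trial fewer, Jensen's inequality gives
$$\mathbb E\frac Y{Y+3}=\mathbb EY\cdot\mathbb E\frac1{Y'+4}\ge\frac{\mathbb EY}{\mathbb EY+4}.$$
Letting $B\to\infty$ and $\varepsilon\to0$ proves $\sup\mathrm{FDR}\ge\tau/(\tau+4)$.

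*Step 6: full column rank.* With the parameters above fixed, replace $X$ by
$$X_\delta=(1+\delta^2)^{-1/2}\begin{bmatrix}X\\ \delta I_p\end{bmatrix}$$
and append independent noise. The model is still separated, has orthonormal null columns, and has full column rank. Fix a realization of the noise whose original part satisfies $\|\xi\|\le B$, and let $\delta\to0$. Then $X_\delta^TX_\delta\to X^TX$ and $X_\delta^Ty_\delta\to X^Ty$.

Choose $\bar w$ with $X\bar w=y$. For small $\delta$, $J^D_\lambda(X_\delta^T(y_\delta-X_\delta\bar w))\le1/2$. Any solution $w_\delta$ and dual vector $v_\delta$ as in (7) then satisfy
$$J_\lambda(v_\delta)=\langle X_\delta^T(y_\delta-X_\delta w_\delta),v_\delta\rangle\le\tfrac12J_\lambda(v_\delta)+F(\bar w)-F(w_\delta).$$
Thus $(w_\delta,v_\delta)$ is bounded, and each limit point $(w,v)$ satisfies (7) for $X$. In particular, $w$ is a solution, so the $Y$ nulls of Step 5 remain selected for all small $\delta$.

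The entries of $g=X^TXv\in\partial F(w)$ at the copies of $d$ equal $\langle\bar g,H^{-1}d\rangle$. By (13) they are smaller than $\eta$ in absolute value. The same then holds for $X_\delta^TX_\delta v_\delta$ when $\delta$ is small, and (6) shows that no copy of $d$ is selected.

Hence every solution has $\mathrm{FDP}\ge Y/(Y+3)$ for all sufficiently small $\delta$. Fatou's lemma gives the same lower bound on the supremum. $\square$
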